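\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}

\begin{document}
\title{Policy Learning without Exhaustive Search:\\ The Computational Price of Intergenerational Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who maximizes the average outcome can optimize the branches of a decision tree one at a time. A planner who targets intergenerational mobility cannot, because welfare compares individuals in different branches. I ask how much welfare must be given up to avoid searching through all trees. For the Kendall-$\tau$ welfare of Terschuur (2025) the answer is a regret of order $\log\log n/\log n$. With $n$ observations, up to $n$ covariates and trees of a large fixed depth $d$, this regret is attained in time $n^{2d+O(1)}$. Under the Gap Exponential Time Hypothesis it cannot be improved in time $n^{c2^d}$, although exhaustive search has nearly root-$n$ regret. For rules based on brackets of parental income, the best polynomial-time order is $1/\log n$. Without any hardness assumption, $T$ calls to a solver for additive welfare leave a regret of order $\log\log T/\log T$. I also give the tree and solver rates for inequality and inequality of opportunity, and nearly matching solver bounds for every bounded pairwise welfare.

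\medskip\noindent\textbf{JEL Classification:} C14; C44; C61; C63; D63; J62
\end{abstract}

\section{Introduction}

A treatment rule is only useful if it can be computed. When the goal is the average outcome, this task is well understood. Estimated welfare is a sum over individuals, so it can be handed to a weighted classification solver, and the two branches of a decision tree can be optimized separately (Athey and Wager, 2021; Zhou et al., 2023).

Terschuur (2025) extends policy learning to Social Welfare Functions (SWFs) which compare pairs of individuals. His examples are inequality, Inequality of Opportunity (IOp) and a new Intergenerational Mobility (IGM) criterion, based on the Kendall-$\tau$ between the incomes of parents and children. He bounds the regret of the exact maximizer of estimated welfare at rate $\sqrt{V/n}$, where $V$ is the VC dimension of the policy class. In his application he observes that the branches of a tree no longer separate, and he limits the income cut points to deciles. I ask whether this obstacle can be avoided, and at what cost in welfare.

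Table \ref{tab} gives the answer. Its first row is the main result. A modified branch-by-branch recursion has regret $O(\log\log n/\log n)$ for IGM. Raising the exponent of the running time from order $d$ to a small multiple of $2^d$ does not improve this rate. Exhaustive search, whose exponent is a larger multiple of $2^d$, has regret $O(\sqrt{\log n/n})$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Policy class and resources & IGM & Inequality, IOp\\ \midrule
Depth-$d$ trees, time between $n^{2d+C}$ and $n^{c2^d}$ & $\log\log n/\log n$ & $(\log n)^{-2}$\\
VC classes, $T$ calls to an additive solver & $\log\log T/\log T$ & $(\log T)^{-2}$\\
Brackets of parental income, polynomial time & $1/\log n$ & \\ \bottomrule
\end{tabular}
\caption{\small Best attainable order of worst-case regret. The second row is unconditional, is net of sampling error and applies when $V\ge 2\log_2(2T)$. The lower bounds in the other rows use Assumption \ref{ass_eth}.}
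\label{tab}
\end{table}

The iterated logarithm comes from the fact that the Kendall-$\tau$ ranks individuals in two dimensions. A rule can move it by rearranging individuals inside small rectangles of the plane of parental and child income. Rectangles of a given area come in logarithmically many shapes, and I show that one rule can use all shapes at once. For rules which depend only on parental income, a different algorithm removes this factor.

Regret bounds for nonlinear welfare, such as those of Kitagawa and Tetenov (2021), Terschuur (2025) and Ai et al.\ (2026), concern an empirical maximizer and leave aside the cost of finding it. General approximation schemes for dense quadratic problems (Frieze and Kannan, 1999) reach accuracy $\varepsilon$ in time exponential in roughly $\varepsilon^{-2}$. In polynomial time this gives about $(\log n)^{-1/2}$. I know of no earlier result which determines the regret attainable with limited computation for these SWFs.

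Several tools are borrowed. Enumerating the directions of large curvature goes back to Vavasis (1992), and to the subspace enumeration of Kolla (2011) and Arora et al.\ (2010); see also Oveis Gharan and Trevisan (2013). Trimming a dynamic program is due to Ibarra and Kim (1975). Brieden et al.\ (2001) prove oracle lower bounds for maximizing a norm. Encoding blocks of variables by lists of their assignments follows P\u{a}tra\c{s}cu and Williams (2010). The IGM lower bound adapts the Riesz products used in discrepancy and approximation theory by Hal\'asz (1981) and Temlyakov (1995).

Section \ref{sec_w} defines the SWFs and bounds their curvature. Section \ref{sec_s} studies learning with an additive solver, and Section \ref{sec_t} studies trees and brackets. Proofs are collected in the Appendix.

\section{Pairwise welfare and its curvature}\label{sec_w}

Let $Y(0),Y(1)\in[0,1]$ be potential outcomes, $D$ a binary treatment and $X$ a vector of covariates whose first component $X_1$ is parental income. The data are $n$ i.i.d.\ copies of $(Y,D,X)$, with $Y=Y(D)$. Let $e_a(x)=\mathbb P(D=a\mid X=x)$.

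\begin{assumption}\label{ass_id}
$(Y(0),Y(1))\perp D\mid X$, and $e_0,e_1$ are known and at least $\kappa\in(0,1/2]$.
\end{assumption}

This assumption holds throughout. Constants $c,C>0$ depend at most on $\kappa$, and suprema are assumed measurable.

A rule $p$ treats an individual with probability $p(X)$. Let $O(a)=(Y(a),X_1)$, and let $\mu_p$ be the joint law of the outcome and parental income under $p$. For a symmetric kernel with $|g|\le1$, define
\[
U(p)=\iint g\,d\mu_p\,d\mu_p,\qquad \Delta(p,p')=\iint g\,d(\mu_p-\mu_{p'})\,d(\mu_p-\mu_{p'}).
\]
A \emph{lottery} over rules $p_s$ is a convex combination $\sum_s w_sp_s$. Expanding the quadratic form gives
\begin{equation}\label{eq_mix}
U\Big(\sum_s w_sp_s\Big)=\sum_s w_sU(p_s)-\frac12\sum_{s,s'}w_sw_{s'}\Delta(p_s,p_{s'}).
\end{equation}
For a SWF $W$ and a class $\Pi$ of binary rules, the regret of $\hat p$ is $\Ex[\sup_{\pi\in\Pi}W(\pi)-W(\hat p)]$. The three examples are those of Terschuur (2025).

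\begin{example}[IGM]
Let $g=\sgn(y-y')\sgn(x_1-x_1')$, so that $U=\tau$ is the Kendall-$\tau$. For a target $t\in[-1,1]$, $W=-|\tau-t|$. $\blacksquare$
\end{example}

\begin{example}[Inequality]
Let $g=\min(y,y')$. Then $W=U$ is the mean times one minus the Gini coefficient. $\blacksquare$
\end{example}

\begin{example}[IOp]
This is Example 2 with $\gamma_a(X)=\Ex[Y(a)\mid X]$ in place of $Y(a)$. A lottery draw counts as a circumstance. I take $\gamma_a$ as known, so the upper bounds for Example 2 apply. So do the lower bounds, because they use populations with $Y(a)=\gamma_a(X)$. $\blacksquare$
\end{example}

Consider a list of $m$ individuals with values $o_i(a)=(y_i(a),x_{1i})$. Its \emph{interaction matrix} is
\[
Q_{ij}=\frac1m\sum_{a,b\in\{0,1\}}(-1)^{a+b}g(o_i(a),o_j(b)).
\]
For vectors indexed by individuals I use $\langle f,h\rangle=m^{-1}\sum_if_ih_i$ and the corresponding norms $\|\cdot\|$ and $\|\cdot\|_1$. The ordinary Euclidean norm is $|\cdot|$. In this population $\Delta(p,p')=\langle p-p',Q(p-p')\rangle$, so $Q$ measures the departure from additivity. Its eigenvalues satisfy $\sum_k\lambda_k(Q)^2\le16$. Define
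\[
\Phi(\varepsilon)=\sup_Q\prod_{k:\lambda_k(Q)>\varepsilon}\big(\lambda_k(Q)/\varepsilon\big)^{1/2},
\]
where the supremum is over all finite lists. For $k\ge1$ let
\[
\rho(k)=\frac{\log(2k)}{k}\quad\text{for IGM},\qquad \rho(k)=\frac1{k^2}\quad\text{for inequality and IOp}.
\]

\begin{proposition}\label{prop_spec}
In the three examples, the singular values of every interaction matrix satisfy $s_k(Q)\le C\rho(k)$. Moreover, for real $k\ge1$ and $\varepsilon\ge C\rho(k)$,
\[
\prod_{j:s_j(Q)>\varepsilon}\big(s_j(Q)/\varepsilon\big)^{1/2}\le \exp(k).
\]
\end{proposition}

To estimate welfare, let $O_i=(Y_i,X_{1i})$, $O_i^0=(0,X_{1i})$ and
\[
\hat\mu_i^a=\delta_{O_i^0}+\frac{\ind(D_i=a)}{e_a(X_i)}\big(\delta_{O_i}-\delta_{O_i^0}\big),\qquad \Gamma_{ij}^{ab}=\iint g\,d\hat\mu_i^a\,d\hat\mu_j^b .
\]
Writing $p^1=p$ and $p^0=1-p$, set
\begin{equation}\label{eq_hat}
\hat U(p)=\frac1{n^2}\sum_{i,j}\sum_{a,b}\Gamma_{ij}^{ab}p^a(X_i)p^b(X_j)=\hat U(0)+\langle\ell,p\rangle+\langle p,\hat Qp\rangle .
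\end{equation}
Here $p$ is identified with its values on the sample, so $\|p\|\le1$, and $\|\ell\|\le C$. The matrix $\hat Q$ is obtained from the interaction matrix $Q$ of the list $(O_i^0,O_i)$ by multiplying row and column $i$ by a number of size at most $1/\kappa$. Its singular values and its positive eigenvalues are therefore at most $\kappa^{-2}$ times those of $Q$.

Known nuisance functions are only a convenience. Plugging in estimates with the same ranges preserves these spectral bounds and changes $\hat U$ by at most a constant times their average absolute error. Any polynomial rate is negligible next to the rates in the first and last rows of Table \ref{tab}.

\section{Policy learning with an additive solver}\label{sec_s}

An \emph{additive solver} for $\Pi$ receives points $x_1,\dots,x_N$ and real numbers $u_1,\dots,u_N$, and returns a rule in $\Pi$ which maximizes $\sum_iu_i\pi(x_i)$. A \emph{reduction} is a possibly randomized procedure which sees the data and has access to $\Pi$ only through at most $T$ adaptive calls to the solver. It outputs a lottery over the rules returned, and its other computations are unrestricted. Let $R(n,V,T)$ be the smallest worst-case regret of a reduction. The worst case is over distributions, classes of VC dimension at most $V\ge1$, and solvers.

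The first lemma shows that curvature can hide a good rule from the solver.

\begin{lemma}\label{lem_hide}
Let $W=U$ and $V\ge2\log_2(2T)$. Suppose some population has at least $40T/\eta$ rules with $\Delta(p,p')\ge\eta>0$ for every distinct pair. Then $R(n,V,T)\ge\eta/32$ for all $n$.
\end{lemma}

It follows that $\Phi$ governs the number of calls for every pairwise SWF.

\begin{theorem}\label{thm_gen}
Let $W=U$ for any symmetric kernel with $|g|\le1$, and let $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $T\ge3\varepsilon^{-1}\Phi(\varepsilon)$, then $R(n,V,T)\le C(\sqrt{V/n}+\varepsilon)$.
\item[(ii)] If $1\le T\le c\,\varepsilon^2\Phi(\varepsilon)$ and $V\ge2\log_2(2T)$, then $R(n,V,T)\ge c\,\varepsilon/\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

The logarithm lost in (ii) is too coarse to identify the IGM rate. The next lemma is the key construction. It gives $m$ directions, each with curvature of order $\rho(m)$, which can be used simultaneously while treatment probabilities stay in $[0,1]$.

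\begin{lemma}\label{lem_gad}
Consider any of the three examples, with $t\le0$ for IGM. For every $m$ there are a population, rules $p_v$ indexed by $v\in\{-1,0,1\}^m$, and numbers $W_m$ and $b_m\ge c\rho(m)$ such that, as $m\to\infty$,
\[
W\Big(\sum_vw_vp_v\Big)=W_m+b_m\Big(\frac{|\bar v|^2}{m}+o(1)\Big),\qquad \bar v=\sum_vw_vv,
\]
uniformly over lotteries. The population and each $p_v$ can be tabulated in time polynomial in $m$. For IGM, $\tau\ge0$ under every rule.
\end{lemma}

\begin{theorem}\label{thm_solver}
In the three examples, for every target $t$ and $T\ge16$,
\[
R(n,V,T)\le C\big(\sqrt{V/n}+\rho(\log T)\big).
\]
If $V\ge2\log_2(2T)$, then also $R(n,V,T)\ge c\,\rho(\log T)$.
\end{theorem}

The lower bound holds even if the distribution of the data is known. For IGM, the upper bound needs lotteries.

\begin{proposition}\label{prop_lot}
For IGM with $t=0$ and $V\ge2\log_2(2T)$, a reduction which must output one of the rules returned by the solver has worst-case regret at least $1/8$.
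\end{proposition}

\section{Policy learning with trees and brackets}\label{sec_t}

An algorithm written for a particular class need not treat it as a black box. I now allow all algorithms and restrict only their running time.

\subsection{Conditions on computation}

Data are given to finite precision, and the polynomial cost of arithmetic and numerical linear algebra is absorbed in factors $n^C$. The lower bounds use the following conjecture.

\begin{assumption}\label{ass_eth}
There are $c_0,\delta>0$ such that no randomized algorithm running in time $O(2^{c_0m})$ estimates the maximum cut of every multigraph with $m$ edges to within $\delta m$, with probability $2/3$.
\end{assumption}

This follows from the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) through the linear-size reductions of Papadimitriou and Yannakakis (1991).

\subsection{Decision trees}

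Let $X$ have at most $n$ components, and let $\Pi$ be the trees of depth at most $d$ with splits of the form $\{X_j\le s\}$. The depth is fixed. Constants in $O(\cdot)$ may depend on it, but the exponents $c$ and $C$ do not. The class has at most $(2n(N+1))^{2^d}$ patterns on $N$ points, so $V=O(\log n)$. Exhaustive search thus has regret $O(\sqrt{\log n/n})$, and it takes time $O(n^{2^{d+1}+C})$.

\begin{theorem}\label{thm_tree}
The following hold in the three examples, for every target $t$.
\begin{enumerate}
\item[(i)] There is an algorithm which runs in time $O(n^{2d+C})$, returns a single tree and has worst-case regret $O(\rho(\log n))$.
\item[(ii)] Under Assumption \ref{ass_eth} there is $d_0$ such that, for $d\ge d_0$, no randomized algorithm running in time $O(n^{c_02^d/8})$ has worst-case regret $o(\rho(\log n))$. This holds even if it may return a lottery over trees.
\end{enumerate}
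\end{theorem}

Part (ii) is a worst-case statement for deep trees and many covariates. It does not say that the depth-two problem in Terschuur (2025) is hard.

\subsection{Brackets of parental income}

One covariate is enough for a logarithmic barrier, but the rate changes. Fix $J_n$ brackets of parental income, with $J_n/\log n\to\infty$ and $J_n\le\sqrt n$. Let $\Pi$ contain all binary rules which are constant on brackets. Exhaustive search has regret $O(\sqrt{J_n/n})$.

\begin{theorem}\label{thm_br}
For IGM with any target, there is a polynomial-time algorithm which returns a lottery over two rules in $\Pi$ and has worst-case regret $O(1/\log n)$. Under Assumption \ref{ass_eth}, no randomized polynomial-time algorithm which returns a treatment probability for each bracket has worst-case regret $o(1/\log n)$.
\end{theorem}

\section{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

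In all lower bounds $D$ is an independent fair coin. For IGM I take $t\le0$ and, except in Proposition \ref{prop_lot}, build populations with $\tau\ge0$ under every rule. Then $W=t-\tau$, which up to a constant is the pairwise SWF with kernel $-g$. For $t>0$, replace each outcome $y$ by $1-y$ at the end. This reverses the sign of $\tau$ and gives the same $W$ up to a constant.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem_unif}
Let the scores $\Gamma_{ij}^{ab}$ in (\ref{eq_hat}) be any fixed functions of observations $i$ and $j$, bounded by $4/\kappa^2$, with $\Ex[\Gamma_{ij}^{ab}\mid X_i,X_j]=\Ex[g(O_i(a),O_j(b))\mid X_i,X_j]$ for $i\ne j$. Then $\Ex\sup_p|\hat U(p)-U(p)|\le C\sqrt{V/n}$, where $p$ ranges over lotteries on $\Pi$.
\end{lemma}

\begin{proof}
The terms with $i=j$ contribute $O(1/n)$. By bilinearity it suffices to bound, for each $(a,b)$, the centered U-process with kernels $\Gamma_{ij}^{ab}\pi^a(X_i)\tilde\pi^{b}(X_j)$, where $\pi,\tilde\pi\in\Pi$. As in Terschuur (2025), Hoeffding's (1963) representation and Jensen's inequality reduce this to an average over $\lfloor n/2\rfloor$ independent pairs. By Sauer's lemma, the functions $\pi^a(x)\tilde\pi^b(x')$ have at most $(10\mathrm e)^{2V}<2^{10V}$ patterns on $10V$ pairs, so their VC dimension is below $10V$. Symmetrize and remove the bounded scores by contraction. The result follows because a binary class of VC dimension $V'$ has Rademacher average at most $C\sqrt{V'/N}$ on $N$ points (Wainwright, 2019, Chapter 5).
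\end{proof}

The scores of Section \ref{sec_w} satisfy these conditions. Let $\hat W$ be $\hat U$, or $-|\hat U-t|$ for IGM. A lottery with $\hat W(\hat p)\ge\max_\Pi\hat W-\varepsilon$ then has regret at most $\varepsilon+C\sqrt{V/n}$.

\begin{lemma}\label{lem_grid}
Let $M$ be positive semidefinite. Let $\lambda_1,\dots,\lambda_k$ be its eigenvalues above $\varepsilon$, with orthonormal eigenvectors $\phi_j$, and set $Ap=(\sqrt{\lambda_j}\langle\phi_j,p\rangle)_{j\le k}$. There is a set $\mathcal Z$ of at most $\prod_{j\le k}(40\lambda_j/\varepsilon)^{1/2}$ points such that every $p$ with $\|p\|\le1$ has a rounding $[Ap]\in\mathcal Z$, and
\[
|[Ap]-Ap|\le\sqrt\varepsilon,\qquad 0\le\langle p,Mp\rangle-|Ap|^2\le\varepsilon .
\]
The set can be listed in polynomial time per point.
\end{lemma}

\begin{proof}
The second inequality and the case $k=0$ are immediate. The vector $Ap$ lies in the ellipsoid $\mathcal E$ with semi-axes $\sqrt{\lambda_j}$. Round its coordinates toward zero to multiples of $\sqrt{\varepsilon/k}$, and let $\mathcal Z$ be the grid points in $\mathcal E$. These can be listed one coordinate at a time. Since $\mathcal E$ contains the ball of radius $\sqrt\varepsilon$, the grid cubes centered at $\mathcal Z$ lie in $\frac32\mathcal E$. The unit ball has volume at most $(2\pi\mathrm e/k)^{k/2}$ and $\frac94\cdot2\pi\mathrm e<40$, so comparing volumes gives the bound.
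\end{proof}

\begin{lemma}\label{lem_target}
Suppose $\hat U(p_-)\le\min_\Pi\hat U+\varepsilon$ and $\hat U(p_+)\ge\max_\Pi\hat U-\varepsilon$. The lottery $\hat p$ over $p_-$ and $p_+$ which minimizes $|\hat U-t|$ satisfies $|\hat U(\hat p)-t|\le\min_\Pi|\hat U-t|+\varepsilon$.
\end{lemma}

\begin{proof}
Along the segment, $\hat U$ is a quadratic in one variable and takes every value between $\hat U(p_-)$ and $\hat U(p_+)$. Each $\hat U(\pi)$ is within $\varepsilon$ of such a value.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Proposition \ref{prop_spec}]
\emph{IGM.} Let $S$ be the matrix of $g$ on the $2m$ points $o_i(a)$. Then $Q=m^{-1}E^\top SE$ for a matrix $E$ of operator norm $\sqrt2$. Breaking ties by index and by reverse index writes $S$ as an average of four matrices which come from strict orders. Adding points can only increase singular values. It therefore suffices to prove $s_k(S/N)\le C\log(2k)/k$ for $N$ points without ties, with $N$ a power of two.

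Fix $L\ge1$ with $2^L\le N$. At each level $j=0,\dots,L$, split the points by outcome into $2^j$ consecutive strips of equal size. Split each strip by parental income into consecutive groups of size $N2^{-L}$. Every level has $2^L$ groups.

For $j<L$, consider the pairs which lie in the same strip of level $j$, in different strips of level $j+1$, and in different groups of level $j$. The matrix of their entries depends on each point only through its group and the half of the strip which contains it. Its rank is thus at most $2^{L+1}$. Subtract these $L$ matrices from $S$. Every remaining entry joins two points which share a group at some level, so each row has at most $(L+1)N2^{-L}$ nonzero entries. Hence $S/N$ is a matrix of rank at most $L2^{L+1}$ plus one of squared Frobenius norm at most $(L+1)2^{-L}$. It follows that $s_k(S/N)\le2^{-L}$ whenever
\[
k\ge L2^{L+1}+(L+1)2^L .
\]
This is trivially true when $2^L>N$. Taking the largest $L$ with $4L2^L\le k$ proves the bound.

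\emph{Inequality.} Here $\langle f,Qf\rangle=\int_0^1S_f(y)^2dy$, where
\[
S_f(y)=m^{-1}\sum_if_i\,[\ind(y_i(1)>y)-\ind(y_i(0)>y)].
\]
Cut $[0,1]$ into at most $2k$ open intervals, each of length at most $1/k$ and containing at most $2m/k$ of the $2m$ outcomes. Require $S_f=0$ at their left endpoints. On each interval $J$, Cauchy--Schwarz gives $S_f^2\le\frac2{km}\sum_{(i,a):y_i(a)\in J}f_i^2$. Integrating gives $\langle f,Qf\rangle\le4k^{-2}\|f\|^2$ on a subspace of codimension at most $2k$. Thus $s_{2k+1}(Q)\le4/k^2$.

\emph{The product.} For $\varepsilon<4$ its logarithm is $\frac12\int_\varepsilon^4\#\{j:s_j(Q)>s\}\,ds/s$. This is at most $C\varepsilon^{-1}\log(8/\varepsilon)$ for IGM and $C\varepsilon^{-1/2}$ for inequality. Both are at most $k$ once $\varepsilon$ is a large enough multiple of $\rho(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_hide}]
Since $\eta\le4$, at most $20/\eta$ intervals of length $\eta/8$ cover $[-1,1]$. So there are rules $p_1,\dots,p_{2T}$ in the family whose welfares differ by at most $\eta/8$. Add two independent covariates, a uniform $\xi$ on $[0,1]$ and a fair coin. Let $\pi_{sr}$ equal $\ind(\xi\le p_s(X))$ on heads and $\ind(\xi\le p_r(X))$ on tails. It induces the same law as $(p_s+p_r)/2$, and at every point
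\begin{equation}\label{eq_cross}
\pi_{ss}+\pi_{rr}=\pi_{sr}+\pi_{rs}.
\end{equation}
Let $\Pi_0=\{\pi_{sr}:s\ne r\}$ and $\Pi_s=\Pi_0\cup\{\pi_{ss}\}$. Then $|\Pi_s|\le(2T)^2$, so its VC dimension is at most $V$.

A lottery on $\Pi_s$ induces $\sum_rw_rp_r$ with $w_r\le1/2$ for $r\ne s$. By (\ref{eq_mix}) its welfare is at most
\[
U(p_s)+(1-w_s)\frac\eta8-\frac\eta2\sum_rw_r(1-w_r)\le U(p_s)-(1-w_s)\frac\eta8 .
\]
The loss is therefore nonnegative. It is at least $\eta/16$ if $\pi_{ss}$ is not used, since then $w_s\le1/2$.

Fix a solver for $\Pi_0$. Let the solver for $\Pi_s$ give the same answer unless $\pi_{ss}$ is strictly better. By (\ref{eq_cross}), this exception occurs for at most one $s$ in any call. Fix the data and the random seed, and run the reduction with the solver for $\Pi_0$. For at least $T$ of the $2T$ values of $s$, the run with $\Pi_s$ is identical and never sees $\pi_{ss}$. The law of the data does not depend on $s$, so averaging over $s$ gives regret at least $\eta/32$.
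\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gen}]
(i) Write $\hat Q=\hat Q_+-\hat Q_-$ for the positive and negative parts. Apply Lemma \ref{lem_grid} to $\hat Q_+$ with $\varepsilon'=40\varepsilon/\kappa^2$, so that $|\mathcal Z|\le\Phi(\varepsilon)$. For $z\in\mathcal Z$ let
\[
f_z(p)=\hat U(0)+\langle\ell,p\rangle-\langle p,\hat Q_-p\rangle+2z\cdot Ap-|z|^2 .
\]
This function is concave, $f_z\le\hat U$, and $f_{[Ap]}(p)\ge\hat U(p)-2\varepsilon'$.

Consider a concave quadratic whose quadratic part has operator norm at most $\Lambda$, on a polytope of diameter at most one. Then $s$ Frank--Wolfe steps, each a linear maximization, come within $4\Lambda/(s+2)$ of the maximum (Jaggi, 2013, Theorem 1). Here $\Lambda\le4/\kappa^2$. One call to start and $\lceil1/\varepsilon\rceil$ steps thus maximize $f_z$ over lotteries on $\Pi$ to within $C\varepsilon$. Do this for every $z$, return the lottery with the largest $\hat U$ and apply Lemma \ref{lem_unif}.

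(ii) Choose a list whose product in the definition of $\Phi$ is at least $\Phi(\varepsilon)/2>1$. Let $\phi_1,\dots,\phi_k$ be orthonormal eigenvectors for its eigenvalues above $\varepsilon$. Set $\sigma_i^2=k^{-1}\sum_j\phi_{ji}^2$, so that $\|\sigma\|=1$. For $u$ in the unit ball of $\mathbb R^k$ define
\[
f^u=\sum_ju_j\phi_j,\qquad \tilde f_i^u=f_i^u\,\ind(|f_i^u|\le M\sigma_i),\qquad M^2=4\log(192/\varepsilon).
\]
For uniform $u$ we have $\Ex(f_i^u)^2\le\sigma_i^2$, and the standard bound on spherical caps gives $\mathbb P(|f_i^u|>M\sigma_i)\le2\exp(-M^2/2)$. Hence $\Ex\|f^u-\tilde f^u\|_1\le\sqrt2\,\varepsilon/192$. By Markov's inequality, $\|f^u-\tilde f^u\|_1\le\varepsilon/64$ on at least half of the ball.

In that half take a maximal family with $\sum_j\lambda_j(u_j-u_j')^2\ge\varepsilon$ for all distinct pairs. By comparing volumes, it has at least $\Phi(\varepsilon)/4$ members. For two of them let $h=f^u-f^{u'}$ and $\tilde h=\tilde f^u-\tilde f^{u'}$. Since $|Q_{ij}|\le4/m$,
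\[
\langle\tilde h,Q\tilde h\rangle\ge\langle h,Qh\rangle-4\|h-\tilde h\|_1\|h+\tilde h\|_1\ge\varepsilon/2 .
\]
Now give individual $i$ probability $q_i=(1+\sigma_i^2)/(2m)\ge\sigma_i/m$, and make $i$ a covariate. The rules $p^u(i)=\frac12+\tilde f_i^u/(2Mmq_i)$ take values in $[0,1]$ and satisfy $\Delta(p^u,p^{u'})\ge\varepsilon/(8M^2)$. Lemma \ref{lem_hide} applies when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_gad}]
Let $\alpha=(1,-1,-1,1)$ and $\beta=(-1,3,-3,1)/3$. Both are orthogonal to all arithmetic progressions of length four.

\emph{Inequality and IOp.} Take $M=4m$ equally likely observed types, with $Y(a)=(j-1+a)/M$ for type $j$. Let $p_v(4(r-1)+i)=(1+v_r\alpha_i)/2$ for $r\le m$ and $i\le4$. Integrating the squared survival function gives $W(p)=M^{-3}\sum_j(M-j+p(j))^2$. The terms linear in $\bar v$ cancel, leaving a constant plus $M^{-3}|\bar v|^2$. So $b_m=1/(64m^2)$.

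\emph{IGM, step 1: orthogonal pieces.} Define the antisymmetric form
\[
B(f,h)=\iint\sgn(y-y')f(y)h(y')\,dy\,dy' .
\]
For an interval $I$, let $\alpha_I$ and $\beta_I$ vanish outside $I$ and take the values $\alpha$ and $\beta$ on its four quarters. Let $\mathcal S_I$ be their span. Direct calculation gives $B(\beta_I,\alpha_I)=|I|^2/12$. Each $h\in\mathcal S_I$ has zero integral and zero first moment. The function $\int\sgn(\cdot-y')h(y')dy'$ therefore vanishes outside $I$ and integrates to zero. So $B(f,h)=0$ whenever $f$ is constant on $I$. In particular, the spaces $\mathcal S_I$ for distinct 4-adic intervals are $B$-orthogonal.

Let $\mathcal K$ be the bilinear form on functions on $[0,1]^2$ with the Kendall kernel, and write $\mathcal K(F)=\mathcal K(F,F)$. It satisfies $\mathcal K(f\otimes h,f'\otimes h')=B(f,f')B(h,h')$. For 4-adic rectangles $R=I\times J$, the spaces $\mathcal S_R=\mathcal S_I\otimes\mathcal S_J$ are therefore $\mathcal K$-orthogonal to each other and to the constants. Set
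\[
\psi_R=\tfrac12(\alpha_I\otimes\alpha_J-\beta_I\otimes\beta_J),\qquad\text{so that}\quad |\psi_R|\le1,\quad \mathcal K(\psi_R)=-|R|^2/288 .
\]

\emph{Step 2: a bounded combination.} Say that $R$ has shape $(i,j)$ if its sides are $4^{-i}$ and $4^{-j}$. Let $L$ be the least integer with $L4^L\ge m$. There are $L4^L$ rectangles with shapes $(j,L-j)$, $j=1,\dots,L$. Assign the coordinates of $v$ to $m$ of them and zero to the rest. Let $f_j=\sum v_R\psi_R$, summed over shape $(j,L-j)$, so that $|f_j|\le1$. With $\theta=1/\lceil\sqrt L\rceil$ define
\[
F_v=\operatorname{Im}\prod_{j=1}^L(1+\mathrm i\theta f_j).
\]
Every partial product has modulus at most $(1+1/L)^{L/2}<2$. Grouping the terms of the expansion by their smallest and largest index gives
\[
F_v=\theta\sum_Rv_R\psi_R+\sum_{j<j'}E_{jj'},\qquad E_{jj'}=-\theta^2f_jf_{j'}\operatorname{Im}\prod_{j<i<j'}(1+\mathrm i\theta f_i),
\]
with $|E_{jj'}|\le2\theta^2$.

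\emph{Step 3: the remainder.} Take a rectangle $I\times J$ of shape $(j',L-j)$. On it, each $f_i$ with $j<i<j'$ is constant. The function $f_{j'}$ depends only on the first coordinate and belongs to $\mathcal S_I$. The function $f_j$ depends only on the second coordinate and belongs to $\mathcal S_J$. So $E_{jj'}$ is a sum of elements of $\mathcal S_R$ over the rectangles of this shape, whose area is $4^{-L-(j'-j)}$. These shapes differ from each other and from those in step 2.

This description and the bound $2\theta^2$ both survive averaging over $v$. For $\bar F=\sum_vw_vF_v$, orthogonality then gives
\[
\Big|\mathcal K(\bar F)+\frac{\theta^24^{-2L}}{288}|\bar v|^2\Big|\le\sum_{j<j'}4\theta^4\,4^{-L-(j'-j)}\le\frac{4}{3L}\,4^{-L}.
\]

\emph{Step 4: the population.} Let $X_1$, $X_2$ and $Y(0)$ be independent uniforms, let $Y(1)=X_2$, and set $p_v=\frac12+\frac14F_v(X_1,X_2)$. Since $\bar F$ integrates to zero in its second argument, $(X_1,Y)$ has density $1+\bar F/4$ under the lottery. Its Kendall-$\tau$ is $\tau_0=\mathcal K(\bar F)/16$. All these functions are constant on the cells of the grid with mesh $4^{-L-1}$. Moving the three uniforms to the midpoints of that grid leaves $\tau_0$ unchanged and makes the population finite, with size polynomial in $m$.

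Finally, add an equally large population with $(X_1,Y)=(2,2)$ under both treatments, and rescale into $[0,1]^2$. Then $\tau=\frac12+\frac14\tau_0\ge0$ under every rule. The claim holds with $b_m=m\theta^24^{-2L}/(64\cdot288)$ and remainder $O(1/L)$. As $m\asymp L4^L$, we have $b_m\asymp4^{-L}\asymp\log(2m)/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_solver}]
For the upper bound take $\varepsilon=C\rho(\frac12\log T)$. We may assume $\varepsilon\le1/2$. By Proposition \ref{prop_spec}, $\Phi(\varepsilon)\le\sqrt T$ for both $g$ and $-g$, and $6/\varepsilon\le\sqrt T$ if $C$ is large. For inequality and IOp, apply Theorem \ref{thm_gen}(i). For IGM, run its algorithm for $g$ and for $-g$ and apply Lemmas \ref{lem_target} and \ref{lem_unif}.

For the lower bound, the Varshamov--Gilbert bound gives at least $\exp(m/8)$ vectors in $\{-1,1\}^m$ at pairwise Hamming distance at least $m/4$. Apply (\ref{eq_mix}) and Lemma \ref{lem_gad} to the equal lottery over two of the rules $p_v$, using the kernel $-g$ for IGM. For large $m$ this gives
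\[
\Delta(p_v,p_{v'})=b_m\big(|v-v'|^2/m+o(1)\big)\ge b_m/2 .
\]
For $m=\lceil C\log T\rceil$ we have $\exp(m/8)\ge80T/b_m$, and Lemma \ref{lem_hide} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_lot}]
Let $X_1$ be a fair coin, with $Y(a)=1/2$ if $X_1=0$ and $Y(a)=a$ if $X_1=1$. A rule which is independent of $X_1$ and treats a share $q$ has $\tau=q-1/2$. Let $\pi_1,\dots,\pi_{2T}$ be further independent fair coins among the covariates. Let $\Pi_0$ contain the minimum and the maximum of each distinct pair, and let $\Pi_s=\Pi_0\cup\{\pi_s\}$. Then $W(\pi_s)=0$, while $W=-1/4$ on $\Pi_0$. The identity $\pi_s+\pi_r=\min(\pi_s,\pi_r)+\max(\pi_s,\pi_r)$ replaces (\ref{eq_cross}), and the last paragraph of the proof of Lemma \ref{lem_hide} gives regret at least $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tree}(i)]
Apply Lemma \ref{lem_grid} to $\hat Q_++\hat Q_-$, using eigenvectors of $\hat Q$ and $\varepsilon=C\rho(\log n)$. By Proposition \ref{prop_spec}, $|\mathcal Z|\le n$. Let $\Sigma$ be the diagonal matrix of the signs of the retained eigenvalues of $\hat Q$, and let $\ell_z(p)=\langle\ell,p\rangle+2(\Sigma z)\cdot Ap$. For $\|p\|\le1$ we have $|\ell_z(p)|\le C$ and
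\begin{equation}\label{eq_lin}
\big|\hat U(p)-\hat U(0)+z\cdot\Sigma z-\ell_z(p)\big|\le\varepsilon+|Ap-z|^2 .
\end{equation}

Fix $z$. Identify a subtree with its vector of decisions, set to zero for observations which do not reach it. Give it the label $([Ap],\lfloor\ell_z(p)/\varepsilon\rfloor)$. There are $O(n^2)$ labels. Compute a list of subtrees for each node as follows. At a leaf, list the two constant decisions. At any other node, try each of the at most $n^2$ splits, including a trivial one. For each split, compute the lists of the two children separately and join all pairs. Of all the resulting subtrees, keep one per label. Over all $z$ this takes time $O(n^{2d+C})$.

Both $A$ and $\ell_z$ are linear. By induction, every subtree $p$ of height $h$ has a listed counterpart $p'$ with
\[
|A(p-p')|\le2(2^h-1)\sqrt\varepsilon,\qquad|\ell_z(p-p')|\le(2^h-1)\varepsilon .
\]
Take the tree $p$ which maximizes $\hat W$, and $z=[Ap]$. By (\ref{eq_lin}), $|\hat U(p')-\hat U(p)|\le C4^d\varepsilon$. Return the listed tree with the largest $\hat W$ over all $z$, and apply Lemma \ref{lem_unif}.
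\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tree}(ii)]
Let $K=2^{d-1}$. Take a multigraph with $m$ edges and no isolated vertices. Let edge $r$ have endpoints $r^-$ and $r^+$, and let OPT be the maximum cut. Split the vertices into $K$ blocks of size at most $\lceil2m/K\rceil$. For each block $k$ and each binary assignment $s$ of its vertices, extend $s$ by zero and set $v_r^{k,s}=s(r^+)-s(r^-)$.

\emph{Step 1: the population.} The covariates are the at most two in Lemma \ref{lem_gad}, an independent group $G$ uniform on $\{1,\dots,K\}$, and a binary $C_{k,s}$ for each $(k,s)$. Their number is at most $n=K2^{\lceil2m/K\rceil}+3$. Fix a rational $\omega>0$ with $\omega^2\le1/(64K2^K)$, and let $\nu=(1-\omega)/2\ge1/4$. The population has three parts.
\begin{itemize}
\item A share $\omega$ is the population of Lemma \ref{lem_gad}, with parental income and outcomes rescaled into $[1/2,1]$. Here $C_{k,s}=\ind(\xi\le p_{v^{k,s}}(X))$ for an independent uniform $\xi$.
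\item A share $\nu$ are \emph{testers}. Each has independent fair coins $\xi_1,\dots,\xi_K$, and $C_{k,s}=\xi_k$ for all $s$. Parental income is $0$ and $Y(a)=\frac14\ind(a=\xi_G)$.
\item A share $\nu$ has $X_1=Y(0)=Y(1)=1/4$ and all $C_{k,s}=0$.
\end{itemize}
The remaining covariate is constant on the last two parts. For a given rule, let $q$ be the probability that a tester's treatment differs from $\xi_G$. Let $U_0$ be the value of $U$ on the first part before rescaling. Then
\[
U=\begin{cases}2\omega(1-\omega)+2\nu^2q+\omega^2U_0\ \ge0&\text{for IGM},\\[2pt] \frac14(1-\nu q)^2+\frac14\omega^2+\frac12\omega^2U_0&\text{for inequality and IOp}.\end{cases}
\]
In both cases mistakes on testers lower $W$ by at least $q/16$.

\emph{Step 2: trees without mistakes.} Call a tree \emph{regular} if, for some $s_1,\dots,s_K$, it treats group $k$ exactly when $C_{k,s_k}=1$. Every choice of $s_1,\dots,s_K$ is realized at depth $d$ and has $q=0$. I claim that every tree with $q=0$ is regular.

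The testers in a leaf are described by a set of $j$ groups and fixed values of some coins. If $q=0$, the coins of those $j$ groups must all be fixed at the decision of the leaf. The leaf then holds a share at most $j2^{-j}/K\le2^{-d}$ of the testers, and equality requires that no other coin is fixed. There are at most $2^d$ leaves, so equality holds in all of them. Thus the tree is complete, every split sends testers both ways, and each leaf fixes exactly the coins of its own groups.

Sibling leaves fix the same set of coins, so they contain the same groups. Their last split is therefore on the coin $\xi_k$ of one of those groups. The coin of a second group would have been fixed earlier and would have to equal $\xi_k$ in both leaves, which is impossible. Each path thus has $d-1$ splits on $G$ which isolate a group $k$, followed by one split on some $C_{k,s}$. This proves the claim.

\emph{Step 3: lotteries.} There are $K2^K$ equally likely types of testers, so a tree which is not regular has $q\ge1/(K2^K)$. Suppose a lottery puts weight $w$ on such trees, and move this weight to a regular tree. The gain on testers is at least $w/(16K2^K)$, while $U_0$ changes by at most $4w$. By the choice of $\omega$, welfare does not fall.

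A regular tree defines a binary assignment $\sigma$ of all vertices. A lottery over regular trees defines an average assignment with values in $[0,1]$. On the first part of the population it induces a lottery as in Lemma \ref{lem_gad}, with $\bar v_r=(\sigma(r^+)-\sigma(r^-))/K$. Since $K$ is fixed, its welfare is
\[
W'_m+b'_m\Big(\frac1m\sum_r(\sigma(r^+)-\sigma(r^-))^2+o(1)\Big)
\]
for computable numbers $W_m'$ and $b'_m\asymp\rho(m)\asymp\rho(\log n)$. The sum is convex in $\sigma$, so its maximum is OPT and is attained by a regular tree. Thus the best tree and the best lottery over all trees both have welfare $W_m'+b_m'(\mathrm{OPT}/m+o(1))$.

\emph{Step 4: the contradiction.} Suppose an algorithm as in the theorem has regret $o(\rho(\log n))$. The variable $\xi$ matters only through its comparison with fewer than $n$ thresholds. So the population has $O(n^C)$ types with computable rational probabilities. Draw a sample of size $n$, up to a negligible error in total variation. Run the algorithm and compute
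\[
\widehat{\mathrm{OPT}}=m\big(W(\hat p)-W_m'\big)/b_m' .
\]
By step 3, this never exceeds $\mathrm{OPT}+o(m)$, and its expectation is at least $\mathrm{OPT}-o(m)$. By Markov's inequality it is within $\delta m$ of OPT with probability tending to one. Since $n=O(2^{2m/K})$, the total time is
\[
O\big(n^{c_02^d/8+C}\big)=O\big(2^{(c_0/2+2C/K)m}\big).
\]
This contradicts Assumption \ref{ass_eth} once $K\ge4C/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_br}]
\emph{Upper bound.} Let $\omega_i(\pi)=\ind(D_i=\pi(X_i))/e_{D_i}(X_i)$, and now use
\[
\hat U(\pi)=n^{-2}\sum_{i,j}\omega_i(\pi)\omega_j(\pi)g(O_i,O_j),
\]
extended to lotteries as in (\ref{eq_hat}). Lemma \ref{lem_unif} applies with $V\le\sqrt n$. By Lemma \ref{lem_target} it suffices to maximize $\hat U$ and $-\hat U$ to within $C/\log n$.

The algorithm is recursive. A problem at level $h$ consists of consecutive brackets which hold at most $n2^{-h}$ observations. Its objective is the part of $\pm\hat U$ coming from pairs of these observations, plus a given additive function of their decisions. A problem without observations is trivial. Otherwise choose a median bracket, so that the sets $\mathcal L$ and $\mathcal R$ of observations below and above it each hold at most half. Try both decisions for the median bracket. Its interactions then become additive. The interaction between $\mathcal L$ and $\mathcal R$ is
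\[
\pm\frac2n\sum_{i\in\mathcal L}\omega_i(\pi)H_\pi(Y_i),\qquad H_\pi(y)=\frac1n\sum_{j\in\mathcal R}\omega_j(\pi)\sgn(Y_j-y).
\]

The function $H_\pi$ is nonincreasing and bounded by $\Lambda=2^{-h-1}/\kappa$. Let $k=k_h=\lceil2^{-h/2}\log n\rceil$. The $k$-quantiles of the outcomes in $\mathcal R$ and the open intervals they delimit form at most $2k$ cells. On each cell $H_\pi$ varies by at most $2\Lambda/k$. So $H_\pi$ is uniformly within $3\Lambda/k$ of a nonincreasing function which is constant on cells and whose values are multiples of $\Lambda/k$ in $[-\Lambda,\Lambda]$. There are at most $\binom{4k}{2k}\le16^k$ such functions. For each of them, solve the problem on $\mathcal L$ with that function in place of $H_\pi$. Then fix the resulting decisions and solve the problem on $\mathcal R$ with the exact interaction. Keep the best result.

Let $\epsilon_h$ be the worst error at level $h$. Consider the median decision of an optimal rule and the approximation to its $H_\pi$. The approximation changes the objective by at most $6\Lambda^2/k$, whatever the decisions on $\mathcal L$. So the computed decisions on $\mathcal L$, joined with the optimal ones on $\mathcal R$, lose at most $\epsilon_{h+1}+12\Lambda^2/k$. Solving on $\mathcal R$ loses at most another $\epsilon_{h+1}$. Therefore
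\[
\epsilon_h\le2\epsilon_{h+1}+\frac{C4^{-h}}{k_h},\qquad \epsilon_0\le C\sum_h\frac{2^{-h}}{k_h}\le\frac C{\log n}.
\]
The number of recursive calls is of order at most $\prod_{h\le\log_2n}(4\cdot16^{k_h})\le n^C$, because $\sum_{h\le\log_2n}k_h=O(\log n)$.

\emph{Lower bound.} Given a multigraph with $m$ edges, let $n=\lceil2^{c'm}\rceil$ for a small $c'>0$. For large $m$ there are at least $2m+1$ brackets. Give each vertex a fixed parental income in its own bracket, leaving the top bracket free, and let $r^+$ be the richer endpoint of edge $r$. Give the edges disjoint outcome intervals $I_r\subset[0,1)$.

Half of the population is in the top bracket and has outcome one under both treatments. The other half is uniform on the $2m$ pairs of an edge and one of its endpoints. The density of $Y(a)$ on $I_r$ is proportional to $1+(2a-1)\alpha_{I_r}$ for $(r,r^-)$, and to $1+(2a-1)\beta_{I_r}$ for $(r,r^+)$. Then $\tau\ge0$ under every rule. The only comparisons affected by the rule are those between the two endpoints of the same edge. By step 1 of the proof of Lemma \ref{lem_gad},
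\[
W(p)=\text{const}-\frac1{96m^2}\sum_r\big(2p(r^-)-1\big)\big(2p(r^+)-1\big)=\text{const}'+\frac{\operatorname{cut}(p)}{48m^2}.
\]
Here $\operatorname{cut}(p)\le\mathrm{OPT}$ is the expected cut when vertices are rounded independently. Regret $o(1/\log n)$ thus gives $\Ex\operatorname{cut}(\hat p)\ge\mathrm{OPT}-o(m)$. Outcomes may be moved to the midpoints of their quarters without changing $\tau$, so the sample is easy to simulate. For small $c'$ the total time is $O(2^{c_0m})$, and Markov's inequality contradicts Assumption \ref{ass_eth}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ai, C., Z. Wu and Z. Zhang (2026): ``Data-automated policy learning for nonlinear welfare,'' arXiv:2606.01659.
\item Arora, S., B. Barak and D. Steurer (2010): ``Subexponential algorithms for unique games and related problems,'' \emph{FOCS}.
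\item Athey, S. and S. Wager (2021): ``Policy learning with observational data,'' \emph{Econometrica}, 89.
\item Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits (2001): ``Deterministic and randomized polynomial-time approximation of radii,'' \emph{Mathematika}, 48.
\item Dinur, I. (2016): ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128.
\item Frieze, A. and R. Kannan (1999): ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, 19.
\item Hal\'asz, G. (1981): ``On Roth's method in the theory of irregularities of point distributions,'' in \emph{Recent Progress in Analytic Number Theory}, vol.\ 2.
\item Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58.
\item Ibarra, O. and C. Kim (1975): ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{Journal of the ACM}, 22.
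\item Jaggi, M. (2013): ``Revisiting Frank--Wolfe: projection-free sparse convex optimization,'' \emph{ICML}.
\item Kitagawa, T. and A. Tetenov (2021): ``Equality-minded treatment choice,'' \emph{Journal of Business \& Economic Statistics}, 39.
\item Kolla, A. (2011): ``Spectral algorithms for unique games,'' \emph{Computational Complexity}, 20.
\item Manurangsi, P. and P. Raghavendra (2017): ``A birthday repetition theorem and complexity of approximating dense CSPs,'' \emph{ICALP}.
\item Oveis Gharan, S. and L. Trevisan (2013): ``A new regularity lemma and faster approximation algorithms for low threshold rank graphs,'' \emph{APPROX}; arXiv:1212.1831.
\item Papadimitriou, C. and M. Yannakakis (1991): ``Optimization, approximation, and complexity classes,'' \emph{Journal of Computer and System Sciences}, 43.
\item P\u{a}tra\c{s}cu, M. and R. Williams (2010): ``On the possibility of faster SAT algorithms,'' \emph{SODA}.
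\item Temlyakov, V. (1995): ``An inequality for trigonometric polynomials and its application for estimating the entropy numbers,'' \emph{Journal of Complexity}, 11.
\item Terschuur, J. (2025): ``Locally robust policy learning: inequality, inequality of opportunity and intergenerational mobility,'' arXiv:2502.13868.
\item Vavasis, S. (1992): ``Approximation algorithms for indefinite quadratic programming,'' \emph{Mathematical Programming}, 57.
\item Wainwright, M. (2019): \emph{High-Dimensional Statistics}, Cambridge University Press.
\item Zhou, Z., S. Athey and S. Wager (2023): ``Offline multi-action policy learning: generalization and optimization,'' \emph{Operations Research}, 71.
\end{list}

\end{document}
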